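# A tight 2/3 ratio and a 5/6 barrier for round-and-swap algorithms for Max-Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max-Bisection algorithms of Frieze and Jerrum and of Ye round the basic semidefinite relaxation and then restore balance by a greedy swap. We prove that the worst-case ratio of the Frieze–Jerrum algorithm, which keeps the best of many rounds, is exactly 2/3. Ye's outward rotation is therefore necessary for this scheme to reach .699. We also show that, with the same relaxation and swap, no choice of rotation parameters guarantees more than 5/6 in polynomially many rounds, or more than .815 in expectation in one round. The examples are connected unweighted graphs whose relaxation has a unique optimal solution.

**Key words.** Max-Bisection – worst-case example – outward rotation – semidefinite relaxation

## 1. Introduction

Let $G$ be a graph on an even number $n$ of nodes, with edge weights $w_{ij}\ge0$. Write $w(S)$ for the weight of the edges leaving a node set $S$. Max-Bisection asks for $w^*:=\max\{w(S):|S|=n/2\}$. Its basic relaxation, in vector form, is

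$$
\text{(SDP)}\qquad
\begin{aligned}
w^{SD}:=\text{Maximize }&\sum_{i<j}w_{ij}\,\frac{1-v_i\cdot v_j}{2}\\
\text{subject to }&\sum_i v_i=0,\qquad \|v_i\|=1,\quad i=1,\dots,n.
\end{aligned}
$$

Frieze and Jerrum [6] obtained the ratio .651 by cutting an optimal solution with the random hyperplane of Goemans and Williamson [7] and moving nodes greedily out of the larger side. Ye [12] sharpened their bound to .6515. He then reached .699, for large $n$, by mixing in independent noise, a step known as outward rotation. Halperin and Zwick [9] and Feige and Langberg [4] extended this approach to .7016 and .7028. Much stronger relaxations later gave .85 [11] and .8776 [2].

We ask how much of the distance between these numbers is due to the analysis, and how much to the algorithms. For Max-Cut, tight examples were found by Karloff [10], by Alon, Sudakov and Zwick [1], and by Feige and Schechtman [5]. They do not measure the cost of restoring balance. For Max-Bisection, Brakensiek, Huang, Potechin and Zwick [3] recently gave an integrality gap of .87853. A gap compares $w^*$ with a relaxation, whereas we compare the output of an algorithm with $w^*$.

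Without rotation we give a complete answer: the ratio is 2/3. The example is essentially a union of cliques, on which the swap destroys the cut in one clique after another. The matching guarantee takes more work, because it must use the fact that the swap selects the cheapest nodes. With rotation we prove upper bounds of 5/6 for polynomially many rounds and .815 for the expectation of one round. In our examples $w^*/w^{SD}$ tends to 1, so the loss is entirely that of the algorithm.

## 2. The round-and-swap method

Fix an optimal solution $v_1,\dots,v_n$ of (SDP) and an odd nondecreasing function $F:\mathbb R\to[-1,1]$. One *round* has three steps.

1. Draw a standard Gaussian vector $g$. Given $g$, draw independent signs $\hat x_i$ with means $F(g\cdot v_i)$.
2. Let $s$ be a majority sign and $S=\{i:\hat x_i=s\}$. For $i\in S$ put $\zeta(i)=\sum_{j\notin S}w_{ij}$.
3. Return a set $\tilde S$ of $n/2$ nodes of $S$ with the largest values of $\zeta$.

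Ties may be broken in any way. The algorithm keeps the best of its rounds.

Ye's rounding with parameter $\theta\in[0,1]$ takes the signs of a Gaussian vector with covariance $\theta X+(1-\theta)I$, where $X_{ij}=v_i\cdot v_j$. This is the case

$$
F_\theta(t)=2\Phi\Big(t\sqrt{\theta/(1-\theta)}\Big)-1,
$$

where $\Phi$ is the standard normal distribution function. The ratio .699 is proved for $\theta=.89$. The Frieze–Jerrum algorithm is the case $F_1=\operatorname{sign}$. General functions $F$ give the RPR² roundings of [4].

Define

$$
b:=\frac{2|S|}{n}-1\in[0,1],\qquad A:=\sum_{i\in\tilde S}\zeta(i)\le w(\tilde S).
$$

The analyses in [6, 12] use the swap only through the bound $A\ge w(S)/(1+b)$. We use a weighted form of it.

**Lemma 1.** *For numbers $\psi_i\ge0$, let*

$$
\Psi=\frac2n\sum_{i\in S}\psi_i,\qquad \Gamma=\max\Big\{\Psi,\ \max_{i\in S}\psi_i\Big\}.
$$

*Then $\sum_{i\in S}\psi_i\zeta(i)\le\Gamma A$.*

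*Proof.* We may assume $\Gamma>0$. The numbers $\psi_i/\Gamma$, $i\in S$, lie in $[0,1]$ and have sum at most $n/2$. A combination of the nonnegative values $\zeta(i)$ with such coefficients is at most the sum of the $n/2$ largest. □

## 3. A 2/3 guarantee without rotation

In this section $\theta=1$. We look for bounded random weights $\psi_i\ge0$ such that, for all $i\ne j$,

$$
\mathrm{Ex}[\psi_i;\,i\in S,\,j\notin S]+\mathrm{Ex}[\psi_j;\,j\in S,\,i\notin S]\ \ge\ \frac{1-v_i\cdot v_j}{2},\tag{1}
$$

and

$$
\mathrm{Ex}[\Gamma]\le\frac32.\tag{2}
$$

Here $\mathrm{Ex}[Z;E]$ means $\mathrm{Ex}[Z\mathbf 1_E]$. Multiplying (1) by $w_{ij}$, summing, and applying Lemma 1 then gives

$$
w^{SD}\le\mathrm{Ex}[\Gamma A].\tag{3}
$$

Two unit vectors at angle $\pi c$ are separated by the hyperplane with probability $c$. Their term in the objective is $y=\sin^2(\pi c/2)$. By [7],

$$
c\ge .8785\,y.\tag{4}
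$$

Like Ye, we also use an affine comparison of $c$ and $y$. Ours is the tangent at $120^\circ$. Put

$$
L=\frac{\pi\sqrt3}{4}\approx1.36035,\qquad
\ell=\frac{2L}{3}-\frac34\approx.15690,
$$

$$
k=\frac{4\ell}{9}\approx.06973,\qquad
r^*=\frac19+\frac k3\approx.13436.
$$

Then

$$
Lc-y\ge\ell\min\{1,6c\}\qquad(0\le c\le1).\tag{5}
$$

Indeed, on $[1/2,1]$ the left side is convex, with minimum $\ell$ at $c=2/3$. On $[0,1/2]$ it is concave, vanishes at $0$, and exceeds $.159>\ell$ at $c=1/6$.

Next define

$$
\Delta=\tfrac13-\mathrm{Ex}[b],\qquad \nu=\mathrm{Ex}\big[(b-\tfrac13)^2\big].
$$

For any unit vector $v$, whether or not it belongs to the solution, let $M_v$ be the event $\operatorname{sign}(g\cdot v)\ne s$. Thus $M_v$ says that $v$ falls on the minority side. Set

$$
q(v)=\Pr[M_v],\qquad p(v)=\mathrm{Ex}[b;M_v],\qquad r(v)=p(v)+kq(v).
$$

A fraction $(1-b)/2$ of the nodes lies outside $S$, so

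$$
\frac1n\sum_i p(v_i)=\frac19-\frac\Delta6-\frac\nu2,\qquad
\frac1n\sum_i r(v_i)=r^*-\Big(\frac16-\frac k2\Big)\Delta-\frac\nu2.\tag{6}
$$

Constant weights will suffice when $\Delta\ge1/64$. In the remaining case we need to know that no vector has $r(v)$ much below the average.

**Lemma 2.** *If $\Delta<1/64$, then $\Delta\ge0$, and $r(v)\ge r^*-\Delta$ for every unit vector $v$.*

*Proof.* Fix $v$ and omit it from $p,q,r$. Let $c_j,y_j$ be the values of $c,y$ for the pair $v,v_j$. The hyperplane separates $v$ from a fraction $(1-b)/2+b\mathbf 1_{M_v}$ of the nodes. Together with $\sum_jv_j=0$, this gives

$$
\frac1n\sum_jc_j=\frac13+\frac\Delta2+p,\qquad
\frac1n\sum_jy_j=\frac12,\qquad
\frac1n\sum_j\Pr[M_v,\ j\in S]=\frac{q+p}{2}.
$$

We first bound $q$ from below. Averaging (4) over $j$ gives $p\ge.1059-\Delta/2$. This holds for every $v_i$ as well, so (6) implies $\nu\le.0105+2\Delta/3$. Since $b\le\frac12+\frac32(b-\frac13)^2$, we have $p\le q/2+3\nu/2$. Hence

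$$
q\ge2p-3\nu\ge.18-3\Delta.\tag{7}
$$

Now let $\hat q=\max\{q,1/6\}$. We have

$$
\Pr[M_v,\ j\in S]\le\min\{q,c_j\}\le\hat q\min\{1,6c_j\}.
$$

Averaging (5) therefore gives $L(\frac13+\frac\Delta2+p)-\frac12\ge\ell(q+p)/(2\hat q)$. Since $\frac12-\frac L3+\frac\ell2=\frac18$, this is

$$
\Big(L-\frac{\ell}{2\hat q}\Big)p\ \ge\ \frac18-\frac{L\Delta}{2}-\frac\ell2\Big(1-\frac q{\hat q}\Big).\tag{8}
$$

*Case $q\ge1/6$.* Inequality (8) yields

$$
r\ge\Big(\frac{q}{8Lq-4\ell}+kq\Big)-\kappa\Delta,\qquad
\kappa=\frac{L}{2L-\ell/q}\in\Big[\frac12,1\Big].
$$

The expression in parentheses is convex for $q\ge1/6$. At $q=1/3$ its denominator is 3, its derivative is $k-4\ell/9=0$, and its value is $r^*$. Thus $r\ge r^*-\kappa\Delta$.

*Case $q<1/6$.* By (7) and (8),

$$
(L-3\ell)p\ge\tfrac18+.04\,\ell-(L/2+9\ell)\Delta,
$$

so $p\ge.1475-2.36\Delta$. Also $kq\ge.0125-.21\Delta$ by (7). Therefore $r\ge.16-2.57\Delta$, which is at least $r^*-\Delta$ because $\Delta<1/64$.

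It remains to exclude $\Delta<0$. In that event (7) puts every $v_i$ in the first case, so $r(v_i)\ge r^*+|\Delta|/2$ for all $i$. This contradicts (6). Hence $\Delta\ge0$, and both cases give the stated bound. □

**Lemma 3.** *There are random weights $\psi_i\in[0,2]$ satisfying (1) and (2).*

*Proof.* If $\Delta\ge1/64$, take $\psi_i=1/.8785$. Then (1) is (4), and

$$
\mathrm{Ex}[\Gamma]=\frac{4/3-\Delta}{.8785}<\frac32.
$$

Otherwise $0\le\Delta<1/64$ by Lemma 2. Define

$$
r_0=r^*-\Delta,\qquad d=\frac{2\Delta}{r_0}\le.27,\qquad
\Lambda=\frac{\ell}{2r_0}\le.67,\qquad t_i=\frac{r(v_i)}{r_0}-1.
$$

The events $M_v$ and $M_{-v}$ are almost surely complementary, so

$$
r(v)+r(-v)=\mathrm{Ex}[b+k]=(3+d)r_0.
$$

Lemma 2, applied to both $v_i$ and $-v_i$, shows that $0\le t_i\le1+d$. Our weights are

$$
\psi_i=L-\Lambda(b+k)(1-t_i).
$$

They lie between $.64$ and $1.56$.

*Verification of (1).* Let $c,y$ refer to the pair $v_i,v_j$. If $c\le1/6$, then $y\le(\pi c/2)^2\le.42c$, while the left side of (1) is at least $.64c$.

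Suppose $c>1/6$. Let $z=\mathrm{Ex}[b+k;\,i,j\notin S]\ge0$ and

$$
\omega_{ij}=\mathrm{Ex}[b+k;\,i\in S,\,j\notin S]=r_0(1+t_j)-z.
$$

The left side of (1) equals $Lc-\Lambda D$, where

$$
D=(1-t_i)\omega_{ij}+(1-t_j)\omega_{ji}=2r_0(1-t_it_j)-z(2-t_i-t_j).
$$

If $t_i+t_j\le2$, the second expression gives $D\le2r_0$. If $t_i+t_j>2$, then $1-t_i$ and $1-t_j$ are both less than $d$, and the first expression gives

$$
D\le d\,\mathrm{Ex}[b+k]=d(3+d)r_0\le2r_0.
$$

In either case $Lc-\Lambda D\ge Lc-\ell\ge y$, by (5).

*Verification of (2).* Since $\mathrm{Ex}[b+k;\,i\in S]=r_0(2+d-t_i)$,

$$
\mathrm{Ex}[\Psi]=L\Big(\frac43-\Delta\Big)-\frac\ell n\sum_i(2+d-t_i)(1-t_i).
$$

Each product is at least $2+d-(3+d)t_i$. By (6), the average of the $t_i$ is at most $(.87\Delta-\nu/2)/r_0$. Using $4L/3-2\ell=3/2$, we obtain

$$
\begin{aligned}
\mathrm{Ex}[\Psi]&\le\frac32-L\Delta+2\Lambda\Big((3+d)\big(.87\Delta-\tfrac\nu2\big)-2\Delta\Big)\\
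&\le\frac32-(L-1.7\Lambda)\Delta-3\Lambda\nu\\
&\le\frac32-3\Lambda\nu.
\end{aligned}
$$

Finally, $\max_i\psi_i\le L+\Lambda d(b+k)$ and $\Psi\ge(1+b)(L-\Lambda(b+k))$. As $L\ge2.03\Lambda$,

$$
\begin{aligned}
\max_i\psi_i-\Psi&\le\Lambda(b+k)(1+d+b)-Lb\\
&\le\Lambda\big((b+.07)(1.27+b)-2.03b\big)\\
&=\Lambda(b^2-.69b+.0889)\\
&\le\Lambda\big(b-\tfrac13\big)^2.
\end{aligned}
$$

Thus $\mathrm{Ex}[\Gamma]\le\mathrm{Ex}[\Psi]+\Lambda\nu\le3/2$. □

Let $P$ be the probability that $w(\tilde S)\ge(\frac23-\varepsilon)w^{SD}$. We may assume $w^{SD}>0$. Since $\Gamma\le4$ and $A\le w(\tilde S)\le w^{SD}$, inequalities (2) and (3) give $1\le\frac32(\frac23-\varepsilon)+4P$. We have proved:

**Theorem 1.** *Let $\theta=1$ and $0<\varepsilon<2/3$. On every nonnegatively weighted graph, a round gives $w(\tilde S)\ge(\frac23-\varepsilon)w^{SD}$ with probability at least $3\varepsilon/8$. The best of $\lceil(3/\varepsilon)\ln(1/\varepsilon)\rceil$ rounds does so with probability at least $1-\varepsilon$.*

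## 4. A matching example

Both of our constructions use three unit vectors $f_1,f_2,f_3$ with sum zero. The nodes are divided into *cells*, each of size at least $m$, and all nodes of a cell receive the same vector $f_a$ or $-f_a$.

Call a round *$\varepsilon$-typical* if, in every cell, the average of the signs $\hat x_i$ is within $\varepsilon$ of its conditional mean given $g$. By Hoeffding's inequality, a given cell violates this with probability at most $2e^{-\varepsilon^2m/2}$, whatever $F$ is. Write

$$
x_a=F(g\cdot f_a),\qquad B=\frac{|x_1+x_2+x_3|}{3}.
$$

We always have $B\le1/3$. To see this, relabel and negate if necessary so that $g\cdot f_1\ge g\cdot f_2\ge0$. Then $x_1,x_2\ge0$ and $x_3\le-x_1$, so $x_1+x_2+x_3$ lies between $x_3$ and $x_2$.

Let $N\ge4$, and let $m\ge12$ be even. The graph $G(N,m)$ has cells $C_{h,a}$ of size $s_h=(N^2+h)m$, for $1\le h\le N$ and $1\le a\le3$. Its edges have unit weight and are obtained as follows.

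- Make each set $Q_h=C_{h,1}\cup C_{h,2}\cup C_{h,3}$ a clique.
- Delete the edges of a Hamiltonian path inside each cell.
- For each ordered triple of distinct indices $h_1,h_2,h_3$, add a triangle with one node in each of $C_{h_1,1}$, $C_{h_2,2}$, $C_{h_3,3}$. Choose these triangles node-disjoint.

The last two steps serve only to make the graph connected and the optimal solution unique.

**Lemma 4.** *The unique optimal Gram matrix for $G(N,m)$ is obtained by assigning $f_a$ to every cell $C_{h,a}$. For $\varepsilon=1/(32N^2)$, every $\varepsilon$-typical round satisfies*

$$
w(\tilde S)\le\big(1-B+O(1/N)\big)w^*,
$$

*with an absolute implied constant.*

*Proof.* A clique on $t$ nodes contributes $(t^2-\|\sum v_i\|^2)/4$ to the objective. The objective is the sum of these terms over the $Q_h$ and the added triangles, minus the nonnegative terms of the deleted paths. The stated assignment is feasible and optimizes every term separately.

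Hence every optimal solution is constant on cells and sums to zero on each added triangle. Since $N\ge4$, any two cells $C_{h,a}$ and $C_{h',a}$ form triangles with the same two other cells, so they have the same vector. Three unit vectors with sum zero have mutual inner products $-1/2$. This proves uniqueness.

Let $W=\sum_h(3s_h)^2/4$, and note that $W\ge3s_1n/4$. Halving every $Q_h$ shows that

$$
W-n\le w^*\le w^{SD}\le W+n.
$$

In a typical round $|b-B|\le\varepsilon$, and the fraction of each $Q_h$ outside $S$ is within $\varepsilon$ of $(1-b)/2\ge1/4$. Consequently

$$
|Q_{h+1}\setminus S|-|Q_h\setminus S|\ \ge\ 3\Big(\frac m4-4N^2m\varepsilon\Big)=\frac{3m}{8}>4.
$$

For $i\in S\cap Q_h$, the value $\zeta(i)$ differs from $|Q_h\setminus S|$ by at most 2. The swap therefore exhausts $S\cap Q_1$ before it touches $Q_2$, and so on.

Let $Q_{h_0}$ be the last set from which a node is moved, with $h_0=1$ if none is moved. No edge inside $Q_h$ is cut when $h<h_0$. The sets with $h>h_0$ are untouched, so together they contain at most $n/2$ nodes of $S$. The number of cut edges inside them is thus at most

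$$
\frac n2\cdot3s_N\Big(\frac{1-b}{2}+\varepsilon\Big)\le\frac{s_N}{s_1}(1-b+2\varepsilon)W.
$$

Here $s_N/s_1\le1+1/N$. The set $Q_{h_0}$ and the added triangles contribute $O(W/N)$, and the bound follows. □

When $\theta=1$, almost surely the round is typical and $B=1/3$. Lemma 4 and Theorem 1 now determine the ratio.

**Theorem 2.** *For every $\varepsilon>0$ there are arbitrarily large connected unweighted graphs, with a unique optimal Gram matrix for (SDP), on which a round with $\theta=1$ gives $w(\tilde S)\le(\frac23+\varepsilon)w^*$ almost surely. Hence the supremum of the ratios guaranteed by the Frieze–Jerrum algorithm, over all numbers of rounds, is exactly $2/3$.*

## 5. A 5/6 barrier for every rotation

For $\theta<1$, repetition eventually finds a round with $B$ close to zero, and the cliques cease to be an obstacle. We need a graph on which balanced rounds are also poor.

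The graph $H(m)$ consists of six *blocks*, two of each colour $a\in\{1,2,3\}$. A block is a complete bipartite graph between $m$ *hubs* and $m^2$ *leaves*. Its two sides are cells. For each of the eight ways to choose one block of every colour, add a triangle with one leaf in each chosen block. Take these triangles node-disjoint, and give all edges unit weight.

As we recall it, the device of placing unbalanced complete bipartite graphs at $120^\circ$ goes back to the integrality gap example of Guruswami et al. [8]. Using two blocks per colour removes the gap: orienting them oppositely gives a bisection, so

$$
6m^3\le w^*\le w^{SD}\le6m^3+24.
$$

We must show that the swap cannot find this orientation.

**Lemma 5.** *The unique optimal Gram matrix for $H(m)$ is obtained by assigning $f_a$ to the leaves and $-f_a$ to the hubs of colour $a$. For fixed $\varepsilon>0$ and all sufficiently large $m$, independently of $F$, every $\varepsilon$-typical round satisfies*

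$$
w(\tilde S)\le\Big(\frac12+\frac{\max_ax_a-\min_ax_a}{6}+2\varepsilon\Big)w^*.
$$

*Proof.* The stated assignment is feasible and maximizes the contribution of each block and each triangle. So in any optimal solution, the leaves of a block share a vector and its hubs have the opposite vector. The eight triangle equations then force blocks of the same colour to agree, which proves uniqueness.

Label the nodes of $S$ by $+1$ and the others by $-1$. Replace each $x_a$ by $sx_a$, which does not change the claimed bound. In a block of colour $a$, the average leaf label is then within $\varepsilon$ of $x_a$, and the average hub label is within $\varepsilon$ of $-x_a$.

We claim that after the swap, the average hub label is still within $2\varepsilon$ of $-x_a$. There are only $6m<n/2$ hubs, so some leaf belongs to $\tilde S$. Every leaf has $\zeta\le m+2$. Thus a hub can be moved only if at most $m+2$ leaves of its block lie outside $S$. For large $m$ this implies $x_a\ge1-2\varepsilon$. The new hub average lies in $[-1,-x_a+\varepsilon]$, and the claim follows.

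Let $\lambda_J\in[-1,1]$ be the average leaf label of block $J$ after the swap, and let $a(J)$ be its colour. By the claim, the block contributes at most

$$
m^3\Big(\frac{1+\lambda_Jx_{a(J)}}{2}+\varepsilon\Big)
$$

to $w(\tilde S)$. Since $\tilde S$ is a bisection, $|\sum_J\lambda_J|\le6/m$. Order the colours so that $x_1\ge x_2\ge x_3$. Then

$$
\sum_J\lambda_Jx_{a(J)}=\sum_J\lambda_J(x_{a(J)}-x_2)+x_2\sum_J\lambda_J\le2(x_1-x_3)+\frac6m.
$$

Sum over the blocks, add the 24 triangle edges, and use $w^*\ge6m^3$. □

For Ye's functions, the bounds in Lemmas 4 and 5 can be averaged in closed form. Define

$$
U_1(\theta)=1-\frac2\pi\Big(\arcsin\sqrt\theta-2\arcsin\frac{\sqrt\theta}{2}\Big),\qquad
U_2(\theta)=\frac12+\frac1\pi\arcsin\frac{\sqrt{3\theta}}{2}.
$$

**Lemma 6.** *For $F=F_\theta$,*

$$
\mathrm{Ex}[1-B]\le U_1(\theta),\qquad
\mathrm{Ex}\Big[\frac12+\frac{\max_ax_a-\min_ax_a}{6}\Big]=U_2(\theta).
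$$

*Proof.* Let $\sigma_a=\operatorname{sign}(g\cdot f_a)$. Almost surely $|\sum_a\sigma_a|=1$, so $3B\ge(\sum_ax_a)(\sum_a\sigma_a)$. The arcsine formula for Gaussian signs gives

$$
\mathrm{Ex}[x_a\sigma_{a'}]=\frac2\pi\arcsin\big(\sqrt\theta\,f_a\cdot f_{a'}\big).
$$

Summing over $a$ and $a'$ proves the first assertion.

The second is immediate for $\theta=1$, so let $\theta<1$. We have $\max_ag\cdot f_a=R\cos\varphi$, where $\Pr[R>t]=e^{-t^2/2}$ and $\varphi$ is independent of $R$ and uniform on $[0,\pi/3]$. For $\tau\ge0$ and an independent standard normal $Z$,

$$
\mathrm{Ex}[2\Phi(\tau R)-1]=\Pr[|Z|<\tau R]=\frac{\tau}{\sqrt{1+\tau^2}}.
$$

Taking $\tau=\sqrt{\theta/(1-\theta)}\cos\varphi$ gives

$$
\mathrm{Ex}[\max_ax_a]=\frac3\pi\int_0^{\pi/3}\frac{\sqrt\theta\cos\varphi}{\sqrt{1-\theta\sin^2\varphi}}\,d\varphi
=\frac3\pi\arcsin\frac{\sqrt{3\theta}}{2}.
$$

By symmetry, $\mathrm{Ex}[\min_ax_a]$ is the negative of this. □

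The bound in Lemma 5 never exceeds $(\frac56+2\varepsilon)w^*$. A round on $H(m)$ fails to be typical with probability at most $24e^{-\varepsilon^2m/2}$, and $n=6(m^2+m)$. On both families, atypical rounds contribute only $o(w^*)$ to the expectation as $m\to\infty$.

Moreover, $U_1$ is decreasing and $U_2$ is increasing, with

$$
U_1(.93)<.812,\qquad U_2(.93)<.8147,\qquad U_2(.89)<.8044.
$$

Lemmas 4–6 therefore give our last result.

**Theorem 3.** *Let $\varepsilon>0$. Each of the following holds on arbitrarily large connected unweighted graphs with a unique optimal Gram matrix for (SDP).*

*(a) For every odd nondecreasing $F$, a round gives $w(\tilde S)>(\frac56+\varepsilon)w^*$ with probability at most $e^{-c\sqrt n}$, where $c>0$ depends only on $\varepsilon$. The graphs do not depend on $F$. Hence polynomially many rounds cannot guarantee a ratio above $5/6$, even if $\theta$ or $F$ is chosen anew before each round.*

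*(b) For any given $\theta\in[0,1]$, one round with $F_\theta$ has*

$$
\mathrm{Ex}[w(\tilde S)]\le\big(\min\{U_1(\theta),U_2(\theta)\}+\varepsilon\big)w^*.
$$

*The minimum is below $.815$ for every $\theta$, and below $.805$ for $\theta=.89$.*

## 6. Final remarks

Theorem 2 and Ye's theorem together show that his algorithm is strictly better in the worst case than that of Frieze and Jerrum. A comparison of the two guarantees alone could not establish this.

Ye observes that his bound improves as $\rho=w^*/\sum_{i<j}w_{ij}$ decreases, and that it approaches 1 near $\rho=1/2$ for a suitable $\theta$. No such improvement is possible at $\theta=1$. The graphs $G(N,m)$ have $\rho\to1/2$, yet the algorithm cuts only about a third of their edges, fewer than a random bisection does. He also proposes trying a grid of values of $\theta$ and keeping the best result. Theorem 3(a) limits this procedure to $5/6$, on graphs with $\rho\to1$.

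Our examples depend on the relaxation (SDP) and on the swap of Section 2, in which $\zeta$ is computed once. The vectors $f_1,f_2,f_3$ violate the triangle inequalities, so the examples say nothing about algorithms that impose those inequalities, such as that of [9]. We have also not determined the exact ratio for $\theta=.89$. With polynomially many rounds it lies between $.699$ and $5/6$.
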